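# Optimal Variance-Aware Thresholds for Kernel Clustering with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The KABC algorithm of Thuot et al. (2026) decides whether two bandit arms differ from three numbers: their empirical MMD and their two empirical RKHS variances. We ask how much evidence these numbers carry, and show that it is the evidence of a $2\times2$ contingency table. Replace the two samples by the laws on a common pair of points that reproduce the three numbers, and let $Z$ be the log-likelihood-ratio statistic of the resulting table. We prove that rejecting when $Z\ge x+O(\log x)$ has level $e^{-x}$, for every kernel, distribution and pair of sample sizes. Conversely, at equal sample sizes, no monotone test based on the three numbers and valid for all translation-invariant kernels can reject below $x-O(\log x)$. The test yields a $\delta$-PAC clustering algorithm whose asymptotic budget under uniform sampling we determine exactly. With adaptive sampling and many arms, its leading constant is optimal among all algorithms on two-point environments.

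## 1 Introduction

In many clustering tasks, each item is a probability distribution that can only be accessed through costly observations. *Clustering with bandit feedback* (Yang et al., 2024; Thuot et al., 2025) treats the items as the $N$ arms of a bandit. The learner chooses which arms to sample and when to stop, and must return the hidden partition with probability at least $1-\delta$.

Thuot et al. (2026) give a nonparametric version of this problem, in which a group consists of arms with the same law. Their algorithm, KABC, embeds the laws in a reproducing kernel Hilbert space (RKHS). It separates two arms when the empirical maximum mean discrepancy (MMD) exceeds

$$\Big(\sqrt{\hat V_i}+\sqrt{\hat V_j}\Big)\sqrt{\frac{2L}{n}}+\frac{32}{3}\sqrt{\tilde g}\,\frac Ln. \tag{1}$$

Here $n$ is the number of observations per arm, $\hat V_i,\hat V_j$ are empirical RKHS variances, $\tilde g$ is the range of the kernel, and $L$ is a logarithmic confidence term. This threshold proved conservative enough that their experiments multiply it by about $0.10$, a step their guarantee does not cover.

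This raises a question: *what is the smallest valid threshold for the empirical MMD as a function of the two empirical variances, and what budget does it lead to?*

**Our contribution (a G-test for kernel mean embeddings).** A distance and two variances determine a unique pair of two-point laws, and hence a $2\times2$ table with fractional counts. We show that the likelihood-ratio test of this fictitious table, known as the G-test, is valid for the actual data once a logarithmic correction is added (Theorem 1). No boundedness, moment or dimension assumption is needed. Theorem 2 gives the matching converse.

Section 2 defines the statistic. Section 3 presents the algorithm and its guarantees (Theorem 3 and Proposition 4). Section 4 evaluates the constants on two examples, and Section 5 discusses the limits of the results. Proofs are in Appendix A.

**Related work on clustering with bandit feedback.** Exact asymptotic budgets are known for Gaussian arms (Yang et al., 2024) and for finite alphabets (Yavas et al., 2025). Non-asymptotic rates are given by Thuot et al. (2025) for sub-Gaussian arms and by Kumar et al. (2026) for two discrete laws. We take from Thuot et al. (2025) the idea of oversampling one representative per group.

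**Related work on concentration and two-sample testing.** Threshold (1) combines the empirical Bernstein inequality of Wolfer and Alquier (2025) with the triangle inequality. For MMD $\Delta$ and common variance $V\gg\Delta^2$, this route gives an error exponent of about $\Delta^2/(8V)$ per pair of observations, even with the sharp first-order term of Martinez-Taboada and Ramdas (2024). Sign symmetrization (Efron, 1969; Pinelis, 1994) gives $\Delta^2/(2\Delta^2+2V_0+2V_1)$ for variances $V_0,V_1$. Our exponent is strictly larger than the latter for every pair with $\Delta>0$, and it also covers unequal sample sizes.

Betting tests (Shekhar and Ramdas, 2024) use the whole sample and can do better on particular pairs. Ramdas (2026) identifies their best first-order rate as a Jensen–Shannon divergence between the laws themselves.

The closest antecedent of our statistic is Theorem 2 of Nishiyama and Sason (2020): two-point laws minimize relative entropy among real laws with given means and variances. The one-sample tail bound they deduce carries a factor $(n+1)^{|\mathcal X|-1}$ and so needs a finite alphabet. Our proof uses a least-squares form of the integral identities linking entropy to $\chi^2$-divergences, for which see the same paper and Bach (2022). It also uses sums over label sequences in the manner of Shtarkov (1987), and the telescoping determinants of online regression (Azoury and Warmuth, 2001). The new step is Lemma 5.

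## 2 Kernel Clustering and Its Two-Point Model

**Model and objective.** Arm $i\in[N]$ holds an i.i.d. sequence with law $\nu_i$ on $\mathcal X$, independent across arms, and each pull reveals its next term. Write $i\sim j$ if $\nu_i=\nu_j$. The number $K\ge2$ of groups is known. An algorithm is $\delta$-PAC if it returns the true partition with probability at least $1-\delta$ in every environment with $K$ groups. Its budget $\tau$ is its total number of pulls.

**Embeddings and summaries.** Let $g$ be a measurable positive definite kernel with feature map $\phi$ into a separable RKHS $\mathcal H$. Set

$$\mu_i=\mathbb E_{\nu_i}\phi(X),\qquad V_i=\mathbb E_{\nu_i}\|\phi(X)-\mu_i\|^2,\qquad \Delta_{ij}=\|\mu_i-\mu_j\|.$$

For clustering, we assume that $V_i<\infty$ and that $\Delta_{ij}>0$ whenever $i\not\sim j$. Both hold for bounded characteristic kernels.

The *summary* of two laws is the triple $(\Delta,V_0,V_1)$ formed by their MMD and their variances. The summary of two samples is that of their empirical laws.

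**The two-point model.** For a summary with $\Delta>0$, the equations

$$\ell(q_1-q_0)=\Delta,\qquad \ell^2q_y(1-q_y)=V_y\quad(y=0,1)$$

have a unique solution with $\ell>0$ and $0\le q_0<q_1\le1$, namely

$$\ell^2=\Delta^2+2(V_0+V_1)+\frac{(V_0-V_1)^2}{\Delta^2},\qquad q_y=\frac12+\frac{V_0-V_1+(2y-1)\Delta^2}{2\Delta\ell}.$$

Thus Bernoulli laws with parameters $q_0,q_1$, placed on two points at distance $\ell$, have the given summary.

When $g$ is translation invariant, the features lie on a sphere of radius $\sqrt{\bar g}$, where $\bar g=g(u,u)$, and $V_y=\bar g-\|\mu_y\|^2$. The two points are then the ends of the chord through the two embeddings, so $\ell\le2\sqrt{\bar g}$.

Let $\mathrm{kl}$ be the binary relative entropy. For sample sizes $a_0,a_1>0$, define

$$Z(a_0,a_1;\Delta,V_0,V_1)=a_0\,\mathrm{kl}(q_0,\bar q)+a_1\,\mathrm{kl}(q_1,\bar q),\qquad \bar q=\frac{a_0q_0+a_1q_1}{a_0+a_1},$$

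and set $Z=0$ when $\Delta=0$. For equal sizes, Appendix A.5 shows that

$$\frac{n\Delta^2}{\Delta^2+2(V_0+V_1)}\ \le\ Z(n,n;\Delta,V_0,V_1)\ \le\ \frac{(2\log2)\,n\Delta^2}{\Delta^2+2(V_0+V_1)}. \tag{2}$$

## 3 Kernel Active Bandit Clustering with a G-Test (G-KABC)

Let $Z_{ij}(a,b)$ be the statistic computed from the first $a$ observations of arm $i$ and the first $b$ of arm $j$. With $\psi(t)=t\log t-t+1$, define the threshold

$$\beta(x)=\min_{0<\varepsilon<1}\frac{x+\log C_\varepsilon}{\psi(\varepsilon)},\qquad C_\varepsilon=\sqrt{2\pi/\varepsilon}\,(1+1/\varepsilon)^2.$$

Always $\beta(x)\ge x$. Taking $\varepsilon=1/(x\log x)$ gives $\beta(x)\le x+\frac52\log(x\log x)+O(1)$ as $x\to\infty$.

*Overview of G-KABC.* In each round the algorithm guesses one *leader* per group and oversamples it by an integer factor $M\ge1$. A pair of arms is *marked*, permanently, once a test separates them. An arm is *settled* if it is marked with at least $K-1$ of the current leaders. With $M=1$, sampling is uniform, as in KABC.

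> **Algorithm 1: G-KABC$(\delta,K,M)$**
>
> For $k=1,2,\dots$, set $n_k=\lceil e^{\sqrt k}\rceil$, $n_k'=\lceil n_k/M\rceil$ and $\beta_k=\beta(\log(2N^2k^2/\delta))$.
>
> 1. Bring every arm to at least $n_k'$ observations. Form $K$ single-linkage clusters for the dissimilarities $Z_{ij}(n_k',n_k')$. The smallest index in each cluster is its leader.
> 2. Bring every leader to $Mn_k$ observations.
> 3. Bring each unsettled arm $i$ to at least $n_k$ observations. For each leader $l\ne i$, mark $\{i,l\}$ if $Z_{il}(n_k,Mn_k)\ge\beta_k$.
> 4. If all arms are settled, stop. Assign each arm to the leader it is not marked with, or arbitrarily if there is none.

**The two-sample test and its optimality.** Our main result controls $Z$ under the null hypothesis.

**Theorem 1 (validity).** *Let $g$ be any positive definite kernel. Let $Z$ be the statistic of two independent i.i.d. samples of sizes $n_0,n_1\ge1$ from the same law. For every $\varepsilon\in(0,1)$,*

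$$\mathbb E\,e^{\psi(\varepsilon)Z}\le C_\varepsilon .$$

*Consequently, $\mathbb P(Z\ge\beta(x))\le e^{-x}$ for all $x>0$.*

The proof conditions on the pooled sample, so it also bounds the permutation distribution of $Z$.

A *summary test* rejects when the empirical summary lies in a fixed set $\mathcal R\subset\{\Delta>0\}$. It has level $\alpha$ for $g$ if it rejects with probability at most $\alpha$ under every common law. It is *monotone* if rejection is preserved whenever $\Delta$ does not decrease and neither ratio $V_y/\Delta^2$ increases. Both (1) and the G-test are monotone.

**Theorem 2 (converse).** *Suppose a summary test has level $e^{-x}$ for $g$ at sample sizes $n_0,n_1$. Consider any summary in $\mathcal R$, with parameter $\ell$ and statistic $Z$.*

*(a) If $n_0=n_1$, the test is monotone, and $\ell=\|\phi(u)-\phi(u')\|$ for some $u,u'\in\mathcal X$, then*

$$Z\ge x-3\log(x+6)-6.$$

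*(b) If $g(u,u')=\bar g\cos(u-u')$ on $\mathbb R$, $n_0,n_1\ge2$ and $\ell\le2\sqrt{\bar g}$, then, without any monotonicity,*

$$Z\ge x-10\log\big(e(n_0+n_1)\big).$$

The cosine kernel realizes every distance $\ell\le2\sqrt{\bar g}$. So for a test valid for all translation-invariant kernels with diagonal $\bar g$, both parts apply to every summary that such a kernel can produce. For a test tailored to the Gaussian or Laplace kernel, part (a) covers all summaries with $\ell<\sqrt2$.

Theorems 1 and 2(a) therefore locate the best rejection boundary at $Z=x\pm O(\log x)$, uniformly in the sample size.

**Guarantees on the total budget.** Define

$$J_i=\min_{j\not\sim i}Z(1,M;\Delta_{ij},V_i,V_j),\qquad J_*=\min_iJ_i.$$

For translation-invariant $g$, the signal-to-noise ratio of Thuot et al. (2026) is

$$s_*^2=\min_{i\not\sim j}\Big(\frac{\Delta_{ij}^2}{V_i\vee V_j}\wedge\frac{2\Delta_{ij}}{\sqrt{\bar g}}\Big).$$

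In the limits below, runs with different $\delta$ use the same observation sequences.

**Theorem 3 (budget of G-KABC).**

*(i) G-KABC$(\delta,K,M)$ is $\delta$-PAC and stops almost surely.*

*(ii) Almost surely,*

$$\limsup_{\delta\to0}\frac{\tau}{\log(1/\delta)}\le\sum_{i=1}^N\frac1{J_i}+\frac{KM+N/M}{J_*}. \tag{3}$$

*For $M=1$, the ratio $\tau/\log(1/\delta)$ converges almost surely to $N/J_*$.*

*(iii) Let $M=1$, let $g$ be continuous and translation invariant, and let $\gamma\in(0,1)$. With probability at least $1-\delta-\gamma$, we have $\tau\le Nn_k$, where $k$ is the first round such that*

$$n_k\ge s_*^{-2}\Big(\sqrt{(4+s_*^2)\beta_k}+8\sqrt{\log(2N/\gamma)}\Big)^2 .$$

With $\gamma=\delta$, part (iii) has the same order as the guarantee for KABC, including its doubly logarithmic term in $1/s_*$. By (2), the limit for $M=1$ is at most $N(1+4/s_*^2)$. The corresponding coefficient in the bound of Thuot et al. (2026) is $1024N/s_*^2$.

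Oversampling reduces the budget further. Let

$$d_i=\min_{j\not\sim i}\mathrm{kl}(q_0,q_1),$$

where $(q_0,q_1)$ is the two-point model of $(\Delta_{ij},V_i,V_j)$. Since $Z(1,M;\cdot)=\min_p\{\mathrm{kl}(q_0,p)+M\,\mathrm{kl}(q_1,p)\}$, we have $J_i\uparrow d_i$ as $M\to\infty$. Fix the $K$ laws and take $M=\lceil\sqrt N\rceil$. Then the right side of (3) is

$$\sum_{i=1}^N\frac1{d_i}+o(N).$$

For equal variances, $\mathrm{kl}(q_0,q_1)$ behaves like $\Delta^2/(2V)$ when $\Delta^2\ll V$ and like $\log(\Delta^2/V)$ when $\Delta^2\gg V$. Test (1) always needs at least a constant times $\log(1/\delta)$ pulls per arm, so the gain over it is unbounded. The constant $\sum_i1/d_i$ cannot be improved in general.

**Proposition 4 (lower bound for all algorithms).** *Suppose all arms have the same two-point support and every group has at least two arms. For any family of $\delta$-PAC algorithms and any $\eta\in(0,1)$,*

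$$\mathbb P\Big(\tau\ge(1-\eta)\log(1/\delta)\sum_i1/d_i\Big)\to1\qquad\text{as }\delta\to0.$$

## 4 Numerical comparison

The table gives the coefficient of $N\log(1/\delta)$ for two balanced groups and the kernel $\exp(-(u-u')^2/(2\sigma^2))$. All entries are evaluated from closed forms; no simulation was run.

| Laws and bandwidth | $\ell$ | KABC bound | Test (1) | G-test, $M=1$ | G-test, $N\to\infty$ |
|---|---|---|---|---|---|
| $\mathcal N(0,1)$, $\mathcal N(0,4)$, $\sigma=1$ | 1.70 | 7250 | 104 | 23.8 | 11.8 |
| $\mathcal N(0,1)$, $\mathcal N(4,1)$, $\sigma=4$ | 0.95 | 622 | 16.3 | 1.12 | 0.44 |

The KABC bound includes slack from its proof and from doubling. The column for test (1) removes both, by solving for the ratio $n/L$ at which (1) equals the true MMD. It is the like-for-like comparison with $M=1$.

## 5 Discussion

**Calibration constants.** Theorem 2 limits how far (1) can be scaled down while keeping its level. Take the Gaussian kernel and $V_0=V_1=1/4$, and let $n\to\infty$. Multiplying (1) by $c$ places the boundary at $Z\to2c^2L$, where $L=x+\log8$ for level $e^{-x}$. By Theorem 2(a), validity at all levels requires $c\ge1/\sqrt2$. A constant near $0.10$ may work well on particular distributions, but the resulting test cannot keep its level on all of them.

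**Scope of the optimality results.** Theorem 2 concerns tests that see only the summary. For the Gaussian kernel, it leaves open whether a kernel-specific test can do better when $\ell\ge\sqrt2$. Proposition 4 covers all algorithms, but it matches (3) only on two-point environments, and in the limit $\delta\to0$ followed by $N\to\infty$. On other environments, algorithms that use more than the summaries can be faster.

**Lower-order terms.** We have not optimized the correction $\beta(x)-x$, and it is substantial at moderate levels: $\beta(15)\approx28.5$. At such levels, symmetrization or permutation calibration may be more powerful. The best coefficient of $\log x$ remains open.

## Appendix A. Proofs

The classical facts (F1)–(F5) are stated in Appendix A.5. We write $[v]$ for the unit mass at $v$, and

$$h(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b .$$

### A.1 Proof of Theorem 1

We first express $Z$ through least squares. Let $m=(m_0,m_1)$ be a pair of nonzero, finitely supported positive measures on $\mathcal H$. Let $a_y$ be their masses, and let $\mu_y,V_y,\Delta$ refer to the normalized measures. For $w\in(0,\infty)^2$, define

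$$R_w(m)=\inf_{c\in\mathcal H,\ \lambda\in\mathbb R,\ \|\omega\|=1}\ \sum_{y=0,1}w_y\int\|c+\lambda v-y\omega\|^2\,dm_y(v),$$

$$\mathrm{Ent}(m)=\int_0^1\big(R_{(1,t)}(m)+R_{(t,1)}(m)\big)\frac{dt}t .$$

As an infimum of linear functions of $m$, $R_w$ is concave. Hence so is $\mathrm{Ent}$.

Put $\kappa=\big(\frac1{w_0a_0}+\frac1{w_1a_1}\big)^{-1}$ and $W=\sum_yw_ya_yV_y$. Minimizing over $c$ and $\omega$ gives

$$R_w(m)=\min_{\lambda\ge0}\big\{\kappa(\lambda\Delta-1)^2+\lambda^2W\big\}. \tag{4}$$

This equals $\kappa W/(W+\kappa\Delta^2)$ if $\Delta>0$, and $\kappa$ if $\Delta=0$. In particular $R_w\le\kappa$, so $\mathrm{Ent}(m)$ is finite. It depends only on the masses and the summary.

When $\Delta>0$, we may therefore evaluate $\mathrm{Ent}$ in the two-point model. Taking $\omega$ parallel to the line through the two points, the map $v\mapsto c+\lambda v$ can send them to any two multiples of $\omega$. So the points can be fitted separately, and a point carrying masses $b_0,b_1$ contributes $w_0b_0w_1b_1/(w_0b_0+w_1b_1)$ to $R_w$. Since

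$$\int_0^1\frac{b_0b_1}{b_0+tb_1}\,dt=b_0\log\frac{b_0+b_1}{b_0},$$

it contributes $h(b_0,b_1)$ to $\mathrm{Ent}$. Summing over the two points gives

$$Z(a_0,a_1;\Delta,V_0,V_1)=h(a_0,a_1)-\mathrm{Ent}(m). \tag{5}$$

When $\Delta=0$, both sides of (5) vanish. Equations (4) and (5) also show that the G-test is monotone.

For a measure $S$ with mass $a$ and normalized variance $V$, let

$$D(S)=\tfrac12\iint\|v-v'\|^2\,dS(v)\,dS(v')=a^2V.$$

The next two lemmas are proved in Appendix A.2.

**Lemma 5.** *Suppose $D(m_0+m_1)>0$ and let $v\in\mathcal H$. Let $m^y$ be the pair obtained by adding $[v]$ to $m_y$. Then*

$$\sum_{y=0,1}e^{\mathrm{Ent}(m)-\mathrm{Ent}(m^y)}\le\frac{D(m_0+m_1+[v])}{D(m_0+m_1)}.$$

**Lemma 6.** *For $q\in[0,1]$ and $p,\varepsilon\in(0,1)$, we have $\mathrm{kl}((1-\varepsilon)q+\varepsilon p,\,p)\ge\psi(\varepsilon)\,\mathrm{kl}(q,p)$.*

*Proof of Theorem 1.* Let $n=n_0+n_1$ and $\rho_y=n_y/n$. List the pooled features in a uniformly random order as $v_1,\dots,v_n$, and condition on this list. The labels $Y\in\{0,1\}^n$, which record the sample each point came from, are then uniform among vectors with $n_1$ ones.

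Let $S=\sum_s[v_s]$. If $D(S)=0$, then $Z=0$ and there is nothing to prove. Otherwise, define the convex functional

$$G(m)=-\mathrm{Ent}(m)-a_0\log\rho_0-a_1\log\rho_1 .$$

By (5), $G(m)$ is the statistic of $m$ whenever $(a_0,a_1)$ is proportional to $(\rho_0,\rho_1)$. For $T\subset[n]$, set

$$m_y^T=\varepsilon\rho_yS+\sum_{s\in T:\,Y_s=y}[v_s].$$

**(i) Independent labels.** Suppose for now that the labels are i.i.d. with law $\rho$. Start from $m^\emptyset$, for which $\Delta=0$ and $G=0$, and add the points of $T$ one at a time. Each step multiplies $e^G$ by a factor with conditional mean $\sum_ye^{\mathrm{Ent}(m)-\mathrm{Ent}(m^y)}$. The bounds of Lemma 5 do not depend on the labels, and they telescope:

$$\mathbb E_{\rm iid}\,e^{G(m^T)}\le\frac{D(\varepsilon S+\sum_{s\in T}[v_s])}{D(\varepsilon S)}\le\frac{D((1+\varepsilon)S)}{D(\varepsilon S)}=(1+1/\varepsilon)^2 .$$

**(ii) Fixed sample sizes.** Let $r=\lfloor\varepsilon n\rfloor$ and $|T|=n-r$. The true law of $(Y_s)_{s\in T}$ has density

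$$\frac{\mathbb P\big(\mathrm{Bin}(r,\rho_1)=n_1-\sum_{s\in T}Y_s\big)}{\mathbb P(\mathrm{Bin}(n,\rho_1)=n_1)}$$

with respect to the i.i.d. law. If $r\ge1$, then $r\ge\varepsilon n/2$, and (F1) bounds this density by $\sqrt{\pi n/r}\le\sqrt{2\pi/\varepsilon}$. If $r=0$, then $n<1/\varepsilon$, and (F1) bounds it by $\sqrt{2n}\le\sqrt{2/\varepsilon}$. Hence $\mathbb E\,e^{G(m^T)}\le C_\varepsilon$ under the true law.

**(iii) Averaging over $T$.** Draw $T$ uniformly among sets of size $n-r$, independently of $Y$. Let $\hat m_y=\sum_{s:Y_s=y}[v_s]$. Put $b=1-r/n+\varepsilon\ge1$ and $\varepsilon'=\varepsilon/b\le\varepsilon$. Then

$$\bar m_y:=\mathbb E[m_y^T\mid Y]=b\big((1-\varepsilon')\hat m_y+\varepsilon'\rho_yS\big).$$

This measure has mass $bn_y$ and, once normalized, is a mixture of the two empirical laws. The summary of two such mixtures is determined by the original summary, so it can be computed in the two-point model. There, the parameters become $(1-\varepsilon')q_y+\varepsilon'\bar q$. Since $\psi$ decreases on $[0,1]$, Lemma 6 gives

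$$G(\bar m)=b\sum_yn_y\,\mathrm{kl}\big((1-\varepsilon')q_y+\varepsilon'\bar q,\ \bar q\big)\ge\psi(\varepsilon)Z .$$

If the empirical MMD is zero, then $G(\bar m)=Z=0$ and the same inequality holds. Jensen's inequality now yields

$$\mathbb E\,e^{\psi(\varepsilon)Z}\le\mathbb E\,e^{G(\bar m)}\le\mathbb E\,e^{G(m^T)}\le C_\varepsilon .$$

The tail bound follows from Markov's inequality. ∎

### A.2 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* We reduce the problem to linear regression over $\mathbb C$. Choose $z_0,z_1,z\in\mathbb C$ with the same pairwise distances as $\mu_0,\mu_1,v$. This correspondence extends to an isometry between the affine hulls of the two triples. For $(c,\lambda)\in\mathbb C^2$, let

$$Q_w(c,\lambda)=\sum_yw_ya_y\big(|c+\lambda z_y-y|^2+|\lambda|^2V_y\big).$$

Minimizing over $c$ and over the argument of $\lambda$ gives (4). Hence $\min Q_w=R_w(m)$.

The mean of $m_y+[v]$ lies in the affine hull and corresponds to $(a_yz_y+z)/(a_y+1)$. Its variance $V_y'$ satisfies

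$$(a_y+1)V_y'=a_yV_y+\frac{a_y}{a_y+1}|z-z_y|^2 .$$

It follows that $Q_w+w_y|c+\lambda z-y|^2$ is the same quadratic function built from $m^y$. Its minimum is therefore $R_w(m^y)$.

Let

$$A_w(c,\lambda)=\sum_yw_ya_y\big(|c+\lambda z_y|^2+|\lambda|^2V_y\big)$$

be the quadratic part of $Q_w$. It is positive definite because $D(m_0+m_1)>0$. Define

$$\xi_w=\max_{(c,\lambda)\ne0}\frac{|c+\lambda z|^2}{A_w(c,\lambda)},$$

and let $f_w$ be the value of $c+\lambda z$ at the minimizer of $Q_w$. The cheapest way to shift this value by $s\in\mathbb C$ increases $Q_w$ by $|s|^2/\xi_w$. Therefore

$$R_w(m^y)-R_w(m)=\min_s\Big\{\frac{|s|^2}{\xi_w}+w_y|f_w+s-y|^2\Big\}=\frac{|f_w-y|^2}{\xi_w+1/w_y}. \tag{6}$$

Let $a,\mu,V$ be the mass, mean and variance of $m_0+m_1$, and let $z_*$ correspond to $\mu$. Then $A_{(1,1)}=a(|c+\lambda z_*|^2+|\lambda|^2V)$, so

$$\xi:=\xi_{(1,1)}=\frac1a\Big(1+\frac{\|v-\mu\|^2}V\Big).$$

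Adding $[v]$ increases $D=a^2V$ by $a(V+\|v-\mu\|^2)$. The right side of the lemma is thus $1+\xi$.

Fix $p_0,p_1>0$ with $p_0+p_1=1$, and take $w=(1,t)$ with $0<t\le1$. Since $A_w\ge tA_{(1,1)}$, we have $t\xi_w\le\xi$. By (6), the inequality $|f_w|+|f_w-1|\ge1$ and Cauchy–Schwarz,

$$\sum_yp_y\big(R_w(m^y)-R_w(m)\big)\ge\Big(\frac{\xi_w+1}{p_0}+\frac{\xi_w+1/t}{p_1}\Big)^{-1}\ge\frac{t\,p_0p_1}{\xi+p_0+tp_1}.$$

The integral of the last expression against $dt/t$ on $(0,1)$ is $p_0\log\frac{1+\xi}{p_0+\xi}$. The weights $(t,1)$ give the symmetric term. Writing $I_y=\mathrm{Ent}(m^y)-\mathrm{Ent}(m)$, we obtain

$$\sum_yp_yI_y\ge\sum_yp_y\log\frac{1+\xi}{p_y+\xi}.$$

Now let $\Sigma=e^{-I_0}+e^{-I_1}$ and choose $p_y=e^{-I_y}/\Sigma$. By concavity of the logarithm,

$$\log\Sigma=\sum_yp_y(-I_y-\log p_y)\le\sum_yp_y\log\frac{p_y+\xi}{p_y(1+\xi)}\le\log\frac{1+2\xi}{1+\xi}\le\log(1+\xi).$$

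This proves the lemma. ∎

*Proof of Lemma 6.* We have $\mathrm{kl}(q,p)=p\,\psi(\frac qp)+(1-p)\,\psi(\frac{1-q}{1-p})$. It thus suffices to show that

$$F(t)=\psi(\varepsilon+(1-\varepsilon)t)-\psi(\varepsilon)\psi(t)\ge0\qquad(t\ge0).$$

Note that $F(0)=F(1)=F'(1)=0$. By Rolle's theorem, $F''$ vanishes at some $t_0\in(0,1)$. Moreover,

$$F''(t)=\frac{(1-\varepsilon)^2}{\varepsilon+(1-\varepsilon)t}-\frac{\psi(\varepsilon)}t$$

has the sign of an affine function that is negative at $0$. So $F$ is convex on $[t_0,\infty)$, where its minimum is $F(1)=0$. It is concave on $[0,t_0]$ and nonnegative at both ends of that interval. ∎

### A.3 Proof of Theorem 2

**(a)** Let $n$ be the common sample size. Put $k_1=\lceil nq_1\rceil$, $k_0=\lfloor nq_0\rfloor$ and $p=(k_0+k_1)/(2n)\in(0,1)$. Draw both samples from $p[u']+(1-p)[u]$, and let $B_y$ count the occurrences of $u'$ in sample $y$.

In a two-point model,

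$$\frac{V_y}{\Delta^2}=\frac{q_y}{q_1-q_0}\cdot\frac{1-q_y}{q_1-q_0}.$$

Neither factor increases when $q_1$ increases or $q_0$ decreases, and these moves increase $\Delta$. By monotonicity, the test rejects whenever $B_1\ge k_1$ and $B_0\le k_0$.

Let $\zeta_y=n\,\mathrm{kl}(k_y/n,p)$ and $Z'=\zeta_0+\zeta_1$. By (F2),

$$e^{-x}\ge\prod_y\frac{e^{-\zeta_y}}{2\sqrt{\pi(1+\zeta_y)}}\ge\frac{e^{-Z'}}{2\pi(2+Z')}. \tag{7}$$

It remains to control the rounding. With the function $j$ of (F3),

$$Z=j(nq_1,nq_0)+j(n-nq_0,\,n-nq_1),$$

and $Z'$ is the same sum with the first arguments rounded up and the second rounded down.

For $a>b>0$, we have $\partial_aj\le\log2$ and $-\partial_bj\le\log(a/b)$. For $a>b\ge0$, (F3) gives $a\le3b+2j(a,b)$. Hence, for $s\in(\lfloor b\rfloor,b]$,

$$\frac as\le\frac{6+2j(a,b)}{s-\lfloor b\rfloor}.$$

Lowering $b$ first and then raising $a$, we get

$$j(\lceil a\rceil,\lfloor b\rfloor)\le j(a,b)+\log\big(4e(3+j(a,b))\big).$$

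By concavity of the logarithm, $Z'\le Z+2\log(2e(6+Z))$. This also gives $2+Z'\le\frac32(6+Z)$. Substituting into (7) yields

$$x\le Z+3\log(6+Z)+6.$$

The claim follows if $Z\le x$, and it is trivial otherwise.

**(b)** Let $n=n_0+n_1$. The features fill a circle of radius $\sqrt{\bar g}$. Take a chord with ends $v,v'$ and length $\ell$. For each $y$, choose an integer $k_y\in[0,n_y-2]$ such that $r_y=n_yq_y-k_y\in[0,2]$. Build sample $y$ from:

- $k_y$ copies of $v'$;
- $n_y-2-k_y$ copies of $v$;
- two points of the circle with midpoint $\frac{r_y}2v'+(1-\frac{r_y}2)v$.

Its mean is $q_yv'+(1-q_y)v$. On the circle the mean determines the variance, so the two samples have exactly the given summary.

Take their pooled empirical law as the null distribution. By (F4), both empirical laws are reproduced with probability at least $n^{-6}e^{-Z'}$, where

$$Z'=h(n_0,n_1)-\sum_{\text{atoms}}h(b_0,b_1)$$

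and $b_y$ is the count of the atom in sample $y$.

The function $h$ is nonnegative and nondecreasing in each argument. Lowering one argument by $r$ lowers $h$ by at most $\int_0^r\log(n/s)\,ds=r\log(en/r)$. Compared with the table that defines $Z$, the counts at $v'$ and $v$ have been lowered by at most $r_0,r_1,2-r_0,2-r_1$. These four amounts average to $1$, so concavity gives $Z'\le Z+4\log(en)$. Hence $x\le Z'+6\log n\le Z+10\log(en)$. ∎

### A.4 Proofs of Theorem 3 and Proposition 4

Write $x=\log(1/\delta)$.

**(i) Correctness and termination.** Let $E_\delta$ be the event that $Z_{ij}(n_k,Mn_k)<\beta_k$ for all $k$ and all distinct arms $i\sim j$. By Theorem 1,

$$\mathbb P(E_\delta^c)\le\sum_k\frac{\delta}{2k^2}\le\delta.$$

On $E_\delta$, no pair within a group is ever marked. At stopping, the leaders are pairwise marked, so they represent the $K$ groups. Each arm is then marked with every leader except that of its own group, and the output is correct.

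By the strong law of large numbers, empirical summaries converge almost surely. For $i\not\sim j$, $Z$ is continuous at the limiting summary. So $Z_{ij}(n,n)/n$ has a positive limit, and $Z_{ij}(n,Mn)/n$ has a limit of at least $J_i>0$. For $i\sim j$, we have $Z_{ij}(n,n)/n\to0$: this follows from (2) if $V_i>0$, and the statistic is zero if $V_i=0$.

Hence there is an almost surely finite round $k_0$, not depending on $\delta$, from which the leaders are the smallest indices of the true groups. Since $\beta_k=o(n_k)$, every arm is eventually settled.

**(ii) Asymptotic budget.** Fix $\eta>0$, and let $k_i$ be the first round with $n_k\ge(1+\eta)x/J_i$. As $\delta\to0$,

$$k_i\to\infty,\qquad n_{k_i}/x\to(1+\eta)/J_i,\qquad \beta_{k_i}/x\to1 .$$

So almost surely, for all small $\delta$, arm $i$ is settled from the end of round $k_i$ onwards. The algorithm therefore stops by round $\bar k=\max_ik_i$.

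Each final leader is pulled at most $Mn_{\bar k}$ times. Any other arm $i$ is pulled at most $\max(n_{k_i},n'_{\bar k},Mn_{k_0})$ times. Summing and letting $\eta\downarrow0$ gives (3).

If $M=1$, every arm has exactly $n_k$ observations after round $k$, so $\limsup\tau/x\le N/J_*$. Conversely, the events $E_\delta$ increase to an event of probability one as $\delta\downarrow0$. On $E_\delta$, stopping requires $Z_{ij}(n_k,n_k)\ge\beta_k\ge x$ for some completed round $k$ and some arms $i,j$ of two groups attaining $J_*$. For such arms $Z_{ij}(n,n)/n\to J_*$. Hence $\liminf\tau/x\ge N/J_*$.

**(iii) Finite-sample budget.** Let $k$ be the stated round, and put $n=n_k$, $L=\log(2N/\gamma)$ and $r=\sqrt{L/n}/s_*$. The choice of $k$ ensures $r<1/8$. By (F5) and the definition of $s_*$, with probability at least $1-\gamma$, all pairs $i\not\sim j$ satisfy

$$\|\hat\mu_i-\mu_i\|\le\big(\sqrt2\,r+\tfrac83r^2\big)\Delta_{ij}\le2r\Delta_{ij}.$$

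On this event, $\hat\Delta_{ij}\ge(1-4r)\Delta_{ij}$ and

$$\hat V_i=\bar g-\|\hat\mu_i\|^2\le V_i+4r\sqrt{\bar g}\,\Delta_{ij}\le(1+8r)\Delta_{ij}^2/s_*^2 .$$

Since $(1-4r)^2\ge(1+8r)(1-8r)^2$, we get $\hat\Delta_{ij}^2\ge s_*^2(1-8r)^2(\hat V_i\vee\hat V_j)$. By (2),

$$Z_{ij}(n,n)\ge\frac{ns_*^2(1-8r)^2}{4+s_*^2}=\frac{(s_*\sqrt n-8\sqrt L)^2}{4+s_*^2}\ge\beta_k .$$

On $E_\delta$, all within-group statistics are below $\beta_k$. If round $k$ is reached, single linkage therefore finds the true groups and every arm becomes settled. ∎

*Proof of Proposition 4.* We use the change of measure of Lai and Robbins (1985). In this environment each pair of laws is its own two-point model, so $d_i=\min_{j\not\sim i}\mathrm{KL}(\nu_i,\nu_j)\in(0,\infty)$.

Fix $i$ and a minimizing $j$. Let $\nu'$ be the environment with $\nu_i$ replaced by $\nu_j$. It has $K$ groups and a different partition. Let $T_i$ be the number of pulls of arm $i$, and let $\Lambda_n$ be the log-likelihood ratio of $\nu_i$ to $\nu_j$ on its first $n$ observations.

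Let $A$ be the event that the algorithm returns the partition of $\nu$ and $\Lambda_{T_i}\le(1-\eta/2)x$. Then

$$\mathbb P_\nu(A)\le e^{(1-\eta/2)x}\,\mathbb P_{\nu'}(A)\le e^{-\eta x/2}.$$

By the strong law, $x^{-1}\max_{n\le(1-\eta)x/d_i}\Lambda_n\to1-\eta$ under $\nu$. Therefore

$$\mathbb P_\nu\big(T_i\le(1-\eta)x/d_i\big)\le\delta+e^{-\eta x/2}+o(1).$$

A union bound over the arms completes the proof. ∎

### A.5 Classical inequalities

**(F1) Binomial point probabilities.** Let $p\in(0,1)$. If $np$ is an integer, then

$$\mathbb P(\mathrm{Bin}(n,p)=np)\ge(8np(1-p))^{-1/2}$$

(Cover and Thomas, 2006, Lemma 17.5.1). For $r\ge1$, every point probability of $\mathrm{Bin}(r,p)$ is at most $\sqrt{\pi/(8rp(1-p))}$. This follows by Fourier inversion from $|1-p+pe^{it}|\le e^{-2p(1-p)t^2/\pi^2}$ on $[-\pi,\pi]$.

**(F2) Binomial tails.** For an integer $0\le k\le np$ and $\zeta=n\,\mathrm{kl}(k/n,p)$,

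$$\mathbb P(\mathrm{Bin}(n,p)\le k)\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt{2\zeta}\big)\ge\frac{e^{-\zeta}}{2\sqrt{\pi(1+\zeta)}}.$$

The symmetric bound holds for upper tails. The first inequality is due to Zubkov and Serov (2013), and the second follows from Birnbaum (1942).

**(F3) Topsøe's (2000) inequality.** The function $j(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}$ satisfies

$$\frac{(a-b)^2}{2(a+b)}\le j(a,b)\le(\log2)\frac{(a-b)^2}{a+b}.$$

Applying this to both columns of the table gives (2), because $4\ell^2\bar q(1-\bar q)=\Delta^2+2(V_0+V_1)$ when the sizes are equal.

**(F4) Probability of a type.** Let $\hat P$ be an empirical law of $n$ points with at most four atoms. An i.i.d. sample of size $n$ from a discrete law $Q$ has empirical law $\hat P$ with probability at least $(n+1)^{-3}e^{-n\,\mathrm{KL}(\hat P,Q)}$ (Cover and Thomas, 2006, Section 11.1).

**(F5) Bernstein's inequality for embeddings.** Let $g$ be continuous with $\sup_ug(u,u)\le\bar g$. For a sample of size $n$, with probability at least $1-2e^{-L}$,

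$$\|\hat\mu-\mu\|\le\sqrt{\frac{2VL}n}+\frac43\sqrt{\bar g}\,\frac Ln$$

(Wolfer and Alquier, 2025, Theorem 1).
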